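# Characterizing & Finding Wide Webs of Solutions in the Symmetric Binary Perceptron

Claude

*Autonomous unpublished manuscript*

## Abstract

Although typical solutions of the binary perceptron are isolated, efficient learning algorithms succeed at low constraint density. The usual explanation is a *wide web*: a rare cluster of solutions that is connected by single weight flips and spans the hypercube. Abbe, Li and Sly asked at which density the web disappears, and whether algorithms stop at the same density. We locate this threshold for the Gaussian symmetric perceptron in the limit of small margin $\kappa$. It equals $(1+o(1))\,\kappa^2\ln(1/\kappa)/\beta_\star^2$, where $\beta_\star$ is the value of a one-dimensional control problem. The earlier construction of a web required density $O(\kappa^{10})$. Below the threshold, a polynomial-time algorithm connects a solution to its antipode. Above it, every cluster has diameter $O(\kappa^2 n)$ and stable algorithms fail. The proofs treat a sequence of flips as an ordering of vectors and study its prefix sums. Their main step extracts a good ordering from an arbitrary path, even one of exponential length.

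## 1 Introduction

The binary perceptron is a basic model of learning with discrete weights. In its symmetric version [3], we are given a matrix $G\in\mathbb R^{m\times n}$ with independent standard Gaussian entries, where $m=\lfloor\alpha n\rfloor$, and look for a point of

$$\mathcal S=\{x\in\{\pm1\}^n:\ \|Gx\|_\infty\le\kappa\sqrt n\}.\tag{1}$$

For small $\kappa$, solutions exist up to a density $\alpha$ of order $1/\ln(1/\kappa)$. At every positive density almost all of them are isolated [2, 24], and yet algorithms find solutions when $\alpha$ is small. Baldassi et al. [4] proposed that algorithms exploit rare, well-connected regions.

Abbe, Li and Sly [1] made this precise. A **cluster** is a connected component of $\mathcal S$ under single flips, and a **wide web** is a cluster of Hamming diameter $n$. They proved that a wide web exists at low density. Their Question 1 asks for its threshold, and whether this is also the threshold for efficient algorithms. Gamarnik, Kızıldağ, Perkins and Xu [11, Section 1.4] singled out the limit $\kappa\to0$ of this question. The relation between the two thresholds is still listed as open in [14].

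In this work, we settle the small-margin case, with hardness understood as failure of stable algorithms. The starting point comes from optimization. Mohtashami, Stich and Jaggi [22] judge an ordering of training examples by the prefix sums of their centered gradients, and they build orderings greedily against the accumulated sum. A sequence of distinct flips is likewise an ordering of signed columns of $G$. It stays in $\mathcal S$ exactly when its prefix sums stay in a box.

A general path is not an ordering. It may flip a coordinate many times, and it may be exponentially long, which prevents a union bound. We show that every far-reaching path nevertheless contains a solution that can be approached along an ordering with a bounded steering cost. A greedy algorithm can afford the same cost, so the two thresholds agree.

Our contributions are the following:

- We determine the wide web threshold as $\kappa\to0$, including its leading constant. Across it, the largest diameter falls from $n$ to $O(\kappa^2n)$.
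- We prove an ordering lemma that turns arbitrary paths into monotone ones.
- We construct a web in polynomial time up to the threshold, and show that stable algorithms fail beyond it.

## 2 Related Works

The closest work is [1], which uses $\pm1$ entries. It constructs a wide web for $\alpha=O(\kappa^{10})$, as quantified in [11], and shows that clusters of linear diameter exist at every density below capacity. Barbier [6] studies paths of solutions by non-rigorous methods of statistical physics. Gong et al. [13] show that stable algorithms cannot reliably find isolated solutions.

The online algorithm of Bansal and Spencer [5] reaches density of order $\kappa^2$, which is optimal among online algorithms [12]. Stable algorithms fail above a constant multiple of $\kappa^2\ln(1/\kappa)$ [11]. That proof excludes many nearly equidistant solutions. A path need not contain such a configuration, so it does not exclude a web.

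The control problem that defines our constant was introduced by Fiedler, Jackson, Lacker and Niles-Weed [9] for online vector balancing. Control problems also describe message-passing and Lipschitz algorithms for perceptron-type models [16, 23]. The algorithmic half of this paper is close in spirit to these works. Our main new point is that such a problem also governs the *existence* of paths, with no computational restriction.

We borrow several techniques. Rounds on fresh blocks of columns go back to Kim and Roche [17]. Obtaining orderings from balanced signings is familiar from herding and data ordering [15, 21]. We use the partial coloring theorem of [20] and the bitwise rounding of [19]. The ordering lemma adapts the uncrossing idea that Bienstock and Seymour [7] used for graph searching.

## 3 The Wide Web Threshold

### 3.1 Setup

We fix $\kappa$ and $\alpha$ and let $n\to\infty$. An event holds **whp** if its probability tends to one. We write $g_j$ for the columns of $G$, $d_H$ for Hamming distance, and $\Gamma$ for a standard normal variable. The distance from $u\in\mathbb R$ to $[-1,1]$ is $d(u)=(|u|-1)_+$.

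Let $G'$ be an independent copy of $G$, and let $G_\theta=G\cos\theta+G'\sin\theta$. An algorithm $\mathcal A$ with values in $\{\pm1\}^n$ is **stable** if, for every sufficiently small fixed $\theta>0$,

$$d_H(\mathcal A(G),\mathcal A(G_\theta))\le\kappa^3n\quad\text{whp}.$$

A randomized algorithm uses the same seed in both runs.

### 3.2 Paths as Orderings

Put $N=\kappa^2n/4$. For $A\subseteq[n]$ and $z\in\{\pm1\}^n$, define the **mass** and the normalized sum

$$\mu(A)=\frac{|A|}{N},\qquad V_z(A)=\frac1{\sqrt N}\sum_{j\in A}z_jg_j.$$

If $x$ is obtained from $z$ by flipping the coordinates in $A$, then

$$\frac{Gx}{\kappa\sqrt n}=\frac{Gz}{\kappa\sqrt n}-V_z(A).\tag{2}$$

Thus flipping $\pi_1,\pi_2,\dots$ in turn stays in $\mathcal S$ if and only if all prefix sums $V_z(\{\pi_1,\dots,\pi_k\})$ lie in the translate of $[-1,1]^m$ centered at $Gz/(\kappa\sqrt n)$.

### 3.3 Quantifying the Cost of an Ordering

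We first motivate the definition. Under a random ordering, each row of the prefix sum resembles a Brownian motion, with mass as time. Now suppose that we flip only the fraction $\kappa^2$ of columns best aligned with a chosen direction. Each flip then gains about $2\sqrt{\ln(1/\kappa)}$ in that direction. This is a drift whose root mean square over the rows is $\beta$, where

$$\alpha=\frac{\kappa^2\ln(1/\kappa)}{\beta^2}.\tag{3}$$

Let $W$ be a standard Brownian motion. A **control** on $[0,T]$ is a square-integrable process $b$ that is progressively measurable for the filtration of $W$. It is **successful** if $|W_T+\int_0^Tb_t\,dt|\le1$ almost surely. Define

$$\beta_T=\inf_{b\text{ successful}}\ \operatorname*{ess\,sup}_{t\le T}\|b_t\|_{L^2},\qquad \beta_\star=\sup_{T>0}\beta_T,\qquad \alpha_\star(\kappa)=\frac{\kappa^2\ln(1/\kappa)}{\beta_\star^2}.$$

**Remark 1.** We have $0.87\le\beta_\star\le\pi/2$. A short proof is in Appendix A, and we refer to [9] for further analysis of the control problem. We do not know a closed form for $\beta_\star$.

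### 3.4 Main Results

**Theorem 1.** *For every $\varepsilon\in(0,1)$ there are $\kappa_0>0$ and $M<\infty$ such that the following hold for every $\kappa\le\kappa_0$.*

*(a) If $\alpha\le(1-\varepsilon)\alpha_\star(\kappa)$, then whp there is a wide web. Moreover, a randomized polynomial-time algorithm whp outputs a solution $x$ and a path of solutions from $x$ to $-x$.*

*(b) If $\alpha\ge(1+\varepsilon)\alpha_\star(\kappa)$, then whp every cluster has diameter less than $M\kappa^2n$.*

The same arguments give the comparison with algorithms.

**Theorem 2.** *Let $\varepsilon\in(0,1)$ and let $\kappa$ be sufficiently small. If $\alpha\le(1-\varepsilon)\alpha_\star(\kappa)$, a stable polynomial-time algorithm whp finds a solution in a wide web. If $\alpha\ge(1+\varepsilon)\alpha_\star(\kappa)$, no stable algorithm finds a solution whp.*

Sections 4 and 5 state the ingredients, and Appendix F assembles the proofs.

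### 3.5 Discussion

**Comparison with earlier bounds.** Theorem 1 raises the density at which a web is constructed from order $\kappa^{10}$ to order $\kappa^2\ln(1/\kappa)$. It matches this with an upper bound up to a factor $1+o(1)$. In particular, the web survives beyond the online threshold of [12] by a factor of order $\ln(1/\kappa)$.

**Clusters above the threshold.** The persistence of linear-diameter clusters up to capacity was raised in [11] as a difficulty for the connectivity explanation. By Theorem 1(b), in the Gaussian model such clusters span only an $O(\kappa^2)$ fraction of the cube's diameter once stable algorithms fail.

**Stability.** The tolerance $\kappa^3n$ is a convenience. The algorithm can meet any fixed positive multiple of $n$, and the hardness proof allows a small constant times $\kappa^2n$.

## 4 Extracting Good Orderings

### 4.1 Motivation

A union bound over differences of two solutions only uses that $V_z(A)\in[-2,2]^m$, and it loses the constant. To recover $\beta_\star$, we need to see the sum being built one small piece at a time.

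We give each set $A$ of coordinates a score $F(A)$. It measures how far the rows of $G$ look from Gaussian on $A$, minus a price proportional to $\mu(A)$. If the price exceeds the entropy of choosing $A$, then large sets have very negative scores. Since conditioning increases relative entropy, $F$ is nearly supermodular.

### 4.2 The Ordering Lemma

Call $C_0,\dots,C_Q\subseteq[n]$ a **$(\delta,M)$-walk** if $C_0=\emptyset$, $\mu(C_{t+1}\setminus C_t)\le\delta$ for all $t$, and $\mu(C_Q)\ge M$. Its length is unrestricted, and elements may leave and return.

**Lemma 3.** *Let $B,K,M>0$ and $\delta\in(0,1]$. Put $k_0=\lceil2M/\delta\rceil+2$ and $\eta=\delta(1+BM/\delta)^{-k_0}$. Let $F$ be defined on sets of mass at most $M+1$, with $F(\emptyset)=0$. Suppose that, within this domain,*

1. *$F(A)+F(A')\le F(A\cup A')+F(A\cap A')+\eta$;*
2. *$F(A')\ge F(A)-B\mu(A'\setminus A)$ whenever $A\subseteq A'$;*
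3. *$F(A)<-K$ whenever $\mu(A)\ge M$.*

*Then every $(\delta,M)$-walk contains a set $C$ with $\mu(C)<M$ and $F(C)\le-K+(B+2)\delta$ that has a chain $\emptyset=R_0\subsetneq\dots\subsetneq R_k=C$, $k\le k_0$, satisfying*

$$\mu(R_j\setminus R_{j-1})\le\delta\quad(1\le j\le k),\qquad F(R_j)\ge F(C)-(B+3)\delta\quad(0\le j\le k).$$

The chain orders $C$ so that no suffix carries much more relative entropy than its price. Relative entropy is the energy of a drift, so this ordering yields a control. We obtain the following consequence.

**Lemma 4.** *Let $0<\beta<\beta_\star$ and let $\alpha$ be given by (3). There is $\delta=\delta(\beta)\in(0,1)$ such that, for every sufficiently large $M$ and every $\kappa\le\kappa_0(\beta,M)$, the following holds whp. For every $z\in\{\pm1\}^n$ and every labelling $\ell$ of the rows with at most $M^3$ labels, every $(\delta,M)$-walk contains a set $C$ with $\mu(C)<M$ such that*

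$$\frac1m\sum_{r=1}^m d\big(V_z(C)_r-c(\ell(r))\big)>\delta\quad\text{for every real function }c.\tag{4}$$

The labels record where each row starts. The proofs are in Appendices B and C.

## 5 Finding Wide Webs

### 5.1 Motivation

We build the path on two levels. At the top level, a greedy rule corrects a starting vector $z$ into an approximate solution that depends continuously on $z$. Moving $z$ from $\mathbf 1$ to $-\mathbf 1$ gives a chain of nearby approximate solutions. At the low level, we round these and order the flips between neighbors so that all prefix sums are small.

### 5.2 The Two-Level Construction

Algorithm 1 uses a partition of $[n]$ into a bounded number of blocks $J_i$. Its other parameters are Lipschitz ramps $\chi_i:\mathbb R\to[0,1]$, odd Lipschitz functions $f_i$, and numbers $\lambda_i>0$ and $\rho_i\ge0$. They do not depend on $n$ and are specified in Appendix D.

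> **Algorithm 1: Greedy Block Flipping**
>
> **Input:** $G$, a vector $z\in\{\pm1\}^n$, and a seed $\omega\sim\mathcal N(0,I_n)$.
>
> 1. Let $\bar g_i$ be the average of $z_jg_j$ over $j\in J_i$. For $j\in J_i$, let $\tilde g_j=z_jg_j-\bar g_i$.
> 2. Let $p_i=\mathbb E\chi_i(\Gamma)$ and $\Delta_0=N^{-1/2}\sum_i(p_i-\frac12)|J_i|\bar g_i$.
> 3. For each block $i=1,2,\dots$:
>    - Compute the desired displacement $v_i=f_i(\Delta_0,\dots,\Delta_{i-1})\in\mathbb R^m$, row by row.
>    - For $j\in J_i$, set $y_j=\chi_i\big(\langle\tilde g_j,v_i\rangle/(\lambda_i\sqrt m)+\rho_i\omega_j\big)$.
>    - Record the error $\Delta_i=N^{-1/2}\sum_{j\in J_i}y_j\tilde g_j-v_i$.
> 4. Return $w(G,z)$, where $w_j=z_j(1-2y_j)$.

Call $w\in[-1,1]^n$ an **$\eta$-approximate solution at margin $\kappa$** if at most $\eta n$ of its coordinates differ from $\pm1$, and $Gw$ is within Euclidean distance $\eta n$ of $[-\kappa\sqrt n,\kappa\sqrt n]^m$.

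**Lemma 5.** *Let $\beta>\beta_\star$, let $\kappa\le\kappa_0(\beta)$, and let $\alpha$ be given by (3). For every $\eta\in(0,1)$, the parameters can be chosen so that:*

*(a) For each deterministic $z$, whp $w(G,z)$ is an $\eta$-approximate solution at margin $\kappa$.*

*(b) For every seed, $w(G,-z)=-w(G,z)$.*

*(c) There is a constant $c_1$, independent of $n$, such that for every seed and all matrices $G_1,G_2$ of operator norm at most $3\sqrt n$,*

$$\|w(G_1,z)-w(G_2,z')\|_2\le c_1\big(\|z-z'\|_2+\|G_1-G_2\|_{\rm op}\big).$$

For the low level, put $\psi(s)=\sqrt s\,\ln(e^2n/s)$, which is increasing on $(0,n]$.

**Lemma 6.** *There is an absolute constant $c_0$ such that, for fixed $\alpha,\eta\in(0,1/100]$, the following hold whp.*

*(a) Any $x,x'\in\{\pm1\}^n$ with $d_H(x,x')\le s\le n$ are joined by a path of single flips on which*

$$\|G\,\cdot\|_\infty\le\max(\|Gx\|_\infty,\|Gx'\|_\infty)+c_0\psi(s).$$

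*(b) For every $\eta$-approximate solution $w$ at margin $\kappa$, there is $x\in\{\pm1\}^n$ with $\|x-w\|_1\le6\eta n$ and $\|Gx\|_\infty\le\kappa\sqrt n+c_0\psi(\eta n)$.*

*Both can be found in randomized polynomial time.*

## 6 Future Work

Our result is asymptotic in the margin. Question 1 of [1] remains open at fixed $\kappa$ and for the asymmetric perceptron. At fixed margin, refining a set into pieces costs as much entropy as choosing the set, so the score $F$ would need to change. We have not treated $\pm1$ entries or the uniqueness of the web, and Theorem 2 does not exclude unstable polynomial-time algorithms.

## 7 Conclusion

We studied paths of perceptron solutions through the prefix sums of orderings. Greedy selection and balanced reordering build a wide web up to density $(1-o(1))\alpha_\star(\kappa)$. The ordering lemma shows that no path, however long or indirect, does better. At small margin, the wide web and stable algorithms therefore disappear at the same density to leading order.

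## A The Control Problem

We use two standard facts [10, 18].

- If $b$ is a control, the law of $W+\int_0^\cdot b$ has relative entropy at most $\frac12\mathbb E\int b^2$ with respect to Wiener measure.
- If a continuous process $X$ has finite relative entropy with respect to Wiener measure, then $X=W+\int_0^\cdot b$, where $W$ is a Brownian motion in the filtration of $X$ and $b$ is adapted to that filtration. The relative entropy of $X$ restricted to $[0,t]$ equals $\frac12\mathbb E\int_0^tb^2$.

**Lemma 7.** *Let $W$ be a Brownian motion in a filtration $(\mathcal F_t)$. Let $Y_0$ be integrable and $\mathcal F_0$-measurable, and let $b$ be square-integrable and progressively measurable for $(\mathcal F_t)$. There is a control $\bar b$, odd as a function of $W$, such that $\|\bar b_t\|_{L^2}\le\|b_t\|_{L^2}$ for almost every $t$ and*

$$\mathbb E\,d\Big(W_T+\int_0^T\bar b\Big)\le\mathbb E\,d\Big(Y_0+W_T+\int_0^Tb\Big).$$

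*Proof.* Let $\hat b_t(W)=\mathbb E[b_t\mid W]$. It depends only on $W$ up to time $t$, because later increments are independent of $\mathcal F_t$. Also $\mathbb E[Y_0\mid W]$ is constant. Take $\bar b_t(W)=\frac12(\hat b_t(W)-\hat b_t(-W))$. The constant cancels under this antisymmetrization. Both claims follow from Jensen's inequality, since $d$ and the square are convex and even. ∎

*Proof of Remark 1.* Brownian motion conditioned to remain in $(-1,1)$ has drift $-\frac\pi2\tan(\pi u/2)$ and stationary density $\cos^2(\pi u/2)$. In stationarity, the drift has second moment $\pi^2/4$. Lemma 7 gives $\beta_T\le\pi/2$ for every $T$.

A successful control on $[0,1]$ produces a law supported on an event of Wiener measure $\mathbb P(|\Gamma|\le1)$. Hence $\beta_1^2\ge-2\ln\mathbb P(|\Gamma|\le1)>0.763$. ∎

**Lemma 8.** *Let $0<B<\beta_T^2/2$. There is $\delta_0\in(0,1)$ with the following property. Let $0=t_0<\dots<t_k$ have gaps at most $\delta_0$, with $t_k\ge T$. Let $L$ be a finite-valued random variable and let $Z_1,\dots,Z_k$ be real random variables. Put*

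$$D_j=\mathrm{KL}\Big(\mathrm{law}(L,Z_1,\dots,Z_j)\ \Big\|\ \mathrm{law}(L)\otimes\bigotimes_{i\le j}\mathcal N(0,t_i-t_{i-1})\Big).$$

*If $D_k-D_j\le B(t_k-t_j)+\delta_0$ for all $0\le j\le k$, then $\mathbb E\,d(\sum_iZ_i-c(L))>\delta_0$ for every function $c$.*

*Proof.* Suppose that there are counterexamples for arbitrarily small $\delta_0$.

**Constructing a drift.** Interpolate the partial sums of the $Z_i$ by independent Brownian bridges to obtain a process $X$. Conditionally on $L$, write $X=W+\int b$ as above. The bridges add no relative entropy, so $\frac12\mathbb E\int_0^{t_j}b^2=D_j$.

Keep the last $T$ units of time and shift them to $[0,T]$. Apply Lemma 7 with $Y_0=X_{t_k-T}-c(L)$. We obtain a control $\bar b$ with

$$\mathbb E\,d\Big(W_T+\int_0^T\bar b\Big)\le\delta_0,\qquad \mathbb E\int_s^T\bar b^2\le2B(T-s+\delta_0)+2\delta_0\quad(0\le s\le T).$$

Let $\delta_0\to0$ and take a weak subsequential limit in the Hilbert space of controls. Both left-hand sides are convex and continuous in $\bar b$, hence weakly lower semicontinuous. The limit $b$ is therefore successful and satisfies $\mathbb E\int_s^Tb^2\le2B(T-s)$ for every $s$.

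**Postponing the drift.** Choose $\epsilon>0$ with $\beta':=\sqrt{2B}+\epsilon<\beta_T$, and let $a(s)=\|b_s\|_{L^2}+\epsilon$. By Cauchy–Schwarz, $\int_s^Ta\le\beta'(T-s)$. Thus

$$\tau(s)=T-\frac1{\beta'}\int_s^Ta$$

is strictly increasing, with $\tau(s)\ge s$ and $\tau(T)=T$. Set $b'_{\tau(s)}=\beta'b_s/a(s)$, and set $b'=0$ before $\tau(0)$. Then $b'$ is adapted, $\int_0^Tb'=\int_0^Tb$, and $\|b'_t\|_{L^2}\le\beta'$. This contradicts $\beta'<\beta_T$. ∎

## B Proof of Lemma 3

Call $A$ *reachable* if there is a chain $\emptyset=R_0\subseteq\dots\subseteq R_k=A$ whose increments have mass at most $\delta$ and which satisfies $F(R_j)\ge-K$ for all $j$. By condition 3, $\mu(A)<M$. We may delete $R_j$ whenever $\mu(R_{j+1}\setminus R_{j-1})\le\delta$, so we can assume $k\le k_0$.

The set $C_0$ has a reachable superset and $C_Q$ has none. Choose $t$ such that $C:=C_t$ has one and $C_{t+1}$ does not. Let $A$ be a reachable superset of $C$ of minimum size, with chain $(R_j)_{j\le k}$. Since $A\cup C_{t+1}$ is not reachable, $F(A\cup C_{t+1})<-K$. Condition 2 gives

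$$F(A)<-K+B\delta.\tag{5}$$

We claim that

$$F(E)\le F(A)+2\delta\qquad\text{whenever }C\subseteq E\subseteq A.\tag{6}$$

Put $\lambda=\delta/M$ and $\tilde F=F+\lambda\mu$, which also satisfies conditions 1 and 2. Let $A'$ maximize $\tilde F$ among the sets between $C$ and $A$. Put $a_j=\mu(R_j\setminus A')$, so that $0=a_0\le\dots\le a_k$. Suppose that, for some $j\ge1$,

$$\lambda(a_j-a_{j-1})\ge Ba_{j-1}+\eta.\tag{7}$$

Let $A''=A'\cup R_{j-1}$. Then $\tilde F(A'')\ge\tilde F(A')-Ba_{j-1}$, while $\tilde F(R_i\cup A'')\le\tilde F(A')$ for every $i$. Condition 1 yields

$$\tilde F(R_i\cap A'')\ge\tilde F(R_i)-Ba_{j-1}-\eta.$$

For $i\ge j$ we have $\mu(R_i\setminus A'')=a_i-a_{j-1}$. Hence

$$F(R_i\cap A'')\ge F(R_i)+\lambda(a_i-a_{j-1})-Ba_{j-1}-\eta\ge F(R_i).$$

For $i<j$ we have $R_i\cap A''=R_i$. The chain $(R_i\cap A'')$ therefore shows that $A''$ is reachable. It contains $C$, and it is smaller than $A$ because $a_j>a_{j-1}$. This contradicts the choice of $A$.

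So (7) fails for every $j$. This gives $a_j+\eta/B\le(1+B/\lambda)(a_{j-1}+\eta/B)$, and hence $Ba_k\le\eta(1+B/\lambda)^{k_0}=\delta$. For $C\subseteq E\subseteq A$, we conclude that

$$F(E)\le\tilde F(A')\le F(A')+\delta\le F(A)+Ba_k+\delta\le F(A)+2\delta.$$

This proves (6).

By (5) and (6), both $F(C)$ and every $F(R_j\cup C)$ are at most $-K+(B+2)\delta$. Since $\eta\le\delta$,

$$F(R_j\cap C)\ge F(R_j)+F(C)-F(R_j\cup C)-\eta\ge F(C)-(B+3)\delta.$$

The chain $(R_j\cap C)$, with repetitions removed, has the required properties. ∎

## C Proof of Lemma 4

For a law $\nu$ on $\mathbb R^q$ and $\sigma\in(0,1)$, let $\nu^\sigma$ be the law of $\sqrt{1-\sigma^2}\,Y+\sigma\xi$. Here $Y\sim\nu$, and $\xi$ is independent of $Y$ with law $\gamma=\mathcal N(0,I_q)$.

**Lemma 9.** *Fix $q$ and $\sigma$. If $\hat\nu$ is the empirical law of $m$ independent samples from $\gamma$, then $\mathbb E\exp(m\,\mathrm{KL}(\hat\nu^\sigma\|\gamma))\le e^{o(m)}$.*

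*Proof.* Let $\mathcal I(\nu)$ be the mutual information between $Y$ and $\sqrt{1-\sigma^2}Y+\sigma\xi$. It is nonnegative and weakly lower semicontinuous in $\nu$. Let $\gamma'=\mathcal N(0,\sigma^{-2}I_q)$, so that $\ln\frac{d\gamma'}{d\gamma}(y)=q\ln\sigma+\frac{1-\sigma^2}2|y|^2$.

The differential entropy of $\nu^\sigma$ is $\mathcal I(\nu)$ plus a constant. Hence, if $\nu$ has a finite second moment,

$$\mathrm{KL}(\nu^\sigma\|\gamma)=\int\ln\frac{d\gamma'}{d\gamma}\,d\nu+c_{q,\sigma}-\mathcal I(\nu).$$

The expectation in the lemma thus equals $\mathbb E\exp(m(c_{q,\sigma}-\mathcal I(\hat\nu)))$ with the samples drawn from $\gamma'$. The functional $c_{q,\sigma}-\mathcal I$ is upper semicontinuous and bounded above. By Sanov's theorem and Varadhan's upper bound [8, Theorem 6.2.10 and Lemma 4.3.6], the exponential growth rate is at most

$$\sup_\nu\big[c_{q,\sigma}-\mathcal I(\nu)-\mathrm{KL}(\nu\|\gamma')\big]=\sup_\nu\big[\mathrm{KL}(\nu^\sigma\|\gamma)-\mathrm{KL}(\nu\|\gamma)\big].$$

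The suprema range over laws with $\mathrm{KL}(\nu\|\gamma')<\infty$, which have finite second moments. The right side is at most zero by data processing, since $\gamma^\sigma=\gamma$. ∎

*Proof of Lemma 4.*

**Constants.** Choose $T$ and $B$ with $\beta^2/2<B<\beta_T^2/2$. Take $\delta_0$ from Lemma 8, and set $\delta=\delta_0/(B+4)$ and $K=BT+B+2$. Let $M\ge2$ satisfy

$$(B-\beta^2/2)M>K+1+3\ln M.\tag{8}$$

Take $k_0$ and $\eta$ from Lemma 3. Put $\sigma=\delta/\sqrt M$, $q_0=k_0\ge3$, and $q_{i+1}=q_i^3$. Fix an integer $I$ with $I\eta>\beta^2(M+1)/2+1+3\ln M$. None of these constants depends on $\kappa$.

**Relative entropy of a family.** Fix $G$, $z$ and $\ell$. Let $\mathsf r$ be a uniformly random row and let $L=\ell(\mathsf r)$. With independent standard normals $\xi_j$, define

$$Z(A)=\sqrt{1-\sigma^2}\,V_z(A)_{\mathsf r}+\frac{\sigma}{\sqrt N}\sum_{j\in A}\xi_j.$$

A *family* $\mathcal P$ is a collection of disjoint sets, with empty sets discarded. Write $Z(\mathcal P)=(Z(A))_{A\in\mathcal P}$ and $\gamma_{\mathcal P}=\bigotimes_{A\in\mathcal P}\mathcal N(0,\mu(A))$. Let

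$$D(\mathcal P)=\mathrm{KL}\big(\mathrm{law}(L,Z(\mathcal P))\,\|\,\mathrm{law}(L)\otimes\gamma_{\mathcal P}\big).$$

Suppose that each member of $\mathcal P$ is a union of members of $\mathcal Q$, and that the members of $\mathcal R$ are disjoint from those of $\mathcal Q$. Then

$$D(\mathcal Q)\ge D(\mathcal P),\qquad D(\mathcal Q\cup\mathcal R)-D(\mathcal Q)\ge D(\mathcal P\cup\mathcal R)-D(\mathcal P).\tag{9}$$

The first inequality is data processing. In the second, each side is a conditional relative entropy of $Z(\mathcal R)$ with respect to $\gamma_{\mathcal R}$. The left side conditions on more, so it is at least as large by convexity.

**A uniform bound.** Count the families with at most $q_I$ members and total size $s=\mu N$, together with the signs $z_j$ on their union. For $\mu\le M+1$, small $\kappa$ and large $n$, their number is at most

$$\Big(\frac{2eq_In}{s}\Big)^s=\exp\Big(\mu N\Big(2\ln\frac1\kappa+\ln\frac{8eq_I}{\mu}\Big)\Big)\le\exp\Big(m\Big(\frac{\beta^2\mu}2+\frac12\Big)\Big).\tag{10}$$

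Here we used $N/m\to\beta^2/(4\ln(1/\kappa))$ and $\mu\ln(8eq_I/\mu)\le8q_I$.

For a fixed signed family, the rows of $(V_z(A)/\sqrt{\mu(A)})_{A\in\mathcal P}$ are independent standard Gaussian vectors. Apply Lemma 9, Markov's inequality, and a union bound over the families and over $s$. Whp all these families satisfy $\mathrm{KL}(\mathrm{law}\,Z(\mathcal P)\|\gamma_{\mathcal P})\le\beta^2\mu/2+1$. Including $L$ adds a mutual information of at most $3\ln M$. Thus, simultaneously for all $z$ and $\ell$,

$$D(\mathcal P)\le\tfrac{\beta^2}{2}\,\mu\big(\textstyle\bigcup\mathcal P\big)+1+3\ln M.\tag{11}$$

We work on this event from now on.

**The score.** For $\mu(A)\le M+1$, define

$$H(A)=\max_{0\le i\le I}\ \max_{\bigcup\mathcal P\subseteq A,\ |\mathcal P|\le q_i}\big[D(\mathcal P)-i\eta\big],\qquad F(A)=H(A)-B\mu(A).$$

The function $H$ is nonnegative and monotone, and $H(\emptyset)=0$. This gives condition 2 of Lemma 3. Condition 3 follows from (8) and (11). By (11) and the choice of $I$, every maximizer has level $i<I$.

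For condition 1, let $(\mathcal P,i)$ and $(\mathcal P',i')$ be maximizers for $A$ and $A'$. By symmetry, assume $i\le i'$. Let

$$\mathcal P_1=\{E\cap A':E\in\mathcal P\},\qquad\mathcal P_2=\{E\setminus A':E\in\mathcal P\}.$$

Let $\mathcal Q$ be the common refinement of $\mathcal P_1$ and $\mathcal P'$ on their union. The family $\mathcal Q\cup\mathcal P_2$ has at most $q_{i'}^2+3q_{i'}\le q_{i'+1}$ members. By (9),

$$\begin{aligned}H(A\cup A')+H(A\cap A')&\ge D(\mathcal Q\cup\mathcal P_2)+D(\mathcal P_1)-(i+i'+1)\eta\\&\ge D(\mathcal Q)+D(\mathcal P_1\cup\mathcal P_2)-(i+i'+1)\eta\\&\ge H(A')+H(A)-\eta.\end{aligned}$$

**From the ordering to a control.** Apply Lemma 3 to the given walk, obtaining $C$ and $(R_j)_{j\le k}$. Since $-B\mu(C)\le F(C)\le-K+B+2$, we have $\mu(C)\ge T$. Put

$$S_j=R_j\setminus R_{j-1},\qquad t_j=\mu(R_j),\qquad Z_j=Z(S_j).$$

The quantities in Lemma 8 are then $D_j=D(\{S_1,\dots,S_j\})$.

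Take a maximizer $(\mathcal P,i)$ for $R_j$. Form its common refinement with $S_1,\dots,S_j$, and add $S_{j+1},\dots,S_k$. The resulting family has at most $(q_i+1)k\le q_{i+1}$ members. By (9), $H(C)\ge H(R_j)+D_k-D_j-\eta$. Therefore

$$D_k-D_j\le B(t_k-t_j)+F(C)-F(R_j)+\eta\le B(t_k-t_j)+\delta_0.$$

If (4) failed for some $c$, we would have

$$\mathbb E\,d\big(Z(C)-\sqrt{1-\sigma^2}\,c(L)\big)\le\delta+\sigma\sqrt M\le\delta_0.$$

Since $Z(C)=\sum_jZ_j$, this contradicts Lemma 8. ∎

## D Proof of Lemma 5

**Blocks and ramps.** Fix $\beta'\in(\beta_\star,\beta)$ and let $a_i=2(3/4)^i$. Choose $P\ge1$ with $\beta\sqrt{1-a_{P+1}/2}>\beta'$, and put $T=\kappa^{-a_{P+1}}$. We use $P$ preliminary blocks and $k$ main blocks, with $k$ chosen later. Block $i$ has asymptotic size $\phi_in$ and a variance parameter $h_i$:

$$(\phi_i,h_i)=\Big(\frac1{2P},\kappa^{-a_i}\Big)\ \text{ for }i\le P,\qquad(\phi_i,h_i)=\Big(\frac1{2k},\frac Tk\Big)\ \text{ for }i>P.$$

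Let $\chi_i(u)=\min\{1,(u-\tau_i)_+/\eta\}$, where $\tau_i>0$ is chosen so that

$$\operatorname{Var}\chi_i(\Gamma)=\frac{h_i\kappa^2}{4\phi_i}.$$

This variance is $P\kappa^{2-a_i}/2$ for preliminary blocks and $\kappa^{2-a_{P+1}}/2$ for main blocks. It does not depend on $k$, and for small $\kappa$ the threshold $\tau_i$ exists by continuity. Set

$$\lambda_i=\frac{2\phi_i}{\kappa\sqrt\alpha}\,\mathbb E[\Gamma\chi_i(\Gamma)].$$

We have $\operatorname{Var}\chi_i(\Gamma)\ge\frac12\mathbb P(\Gamma>\tau_i+1)$ and $\mathbb E[\Gamma\chi_i(\Gamma)]\ge\tau_i\operatorname{Var}\chi_i(\Gamma)$. Gaussian tail asymptotics and (3) give

$$\frac{\lambda_i}{h_i}\ge\frac{\beta\tau_i}{2\sqrt{\ln(1/\kappa)}}\ge\beta\sqrt{1-\tfrac12a_{\min(i,P+1)}}-o_{\kappa\to0}(1),\tag{12}$$

uniformly in $k$ and $\eta$.

**Desired displacements.** Let $h_0=\kappa^{-2}\sum_i\phi_i(1-2p_i)^2\le\kappa^{-2}$. Consider independent scalars $\Delta_i^*\sim\mathcal N(0,h_i)$ for $i\ge0$. All $L^2$ norms of the $f_i$ refer to these variables.

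For $1\le i\le P$, take $f_i=-\Delta^*_{i-1}$. Since $a_i>a_{i-1}/2$, (12) gives $\|f_i\|_{L^2}\le\lambda_i$ for small $\kappa$.

By Lemma 7, there is an odd successful control $b$ on $[0,T]$ with $\|b_t\|_{L^2}\le\beta'$. Identify $\Delta^*_{P+1},\dots,\Delta^*_{P+k}$ with the increments of $W$ on $k$ equal intervals. Average $b$ over the $j$th interval and condition on the first $j-1$ increments. Along dyadic $k$, these are orthogonal projections onto increasing subspaces with dense union. They therefore converge to $b$ in $L^2$, and they preserve oddness and the bound $\beta'$.

Approximating once more, we find $k$ and odd Lipschitz piecewise linear functions $b^{(j)}$ of the first $j-1$ increments such that

$$\|b^{(j)}\|_{L^2}\le\beta',\qquad\Big\|d\Big(W_T+\frac Tk\sum_{j=1}^kb^{(j)}\Big)\Big\|_{L^2}\le\frac\eta2.\tag{13}$$

Take $f_{P+j}=(Tb^{(j)}-\Delta_P^*)/k$. Its norm is at most $(T/k)(\beta'+\sqrt{h_P}/T)$. Since $\sqrt{h_P}/T\to0$ as $\kappa\to0$, (12) bounds this by $\lambda_{P+j}$ for small $\kappa$, uniformly in $k$ and $\eta$.

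We may now set $\rho_i^2=1-\|f_i\|_{L^2}^2/\lambda_i^2$ for every $i$. The preliminary terms telescope, so

$$\Delta_0^*+\sum_{i\ge1}(f_i+\Delta_i^*)=W_T+\frac Tk\sum_jb^{(j)}.\tag{14}$$

**Part (a).** We show by induction that there are independent standard Gaussian vectors $\xi_i\in\mathbb R^m$ with

$$\|\Delta_i-\sqrt{h_i}\,\xi_i\|_2=o(\sqrt n)\quad\text{in probability}.\tag{15}$$

This is immediate for $i=0$.

For $i\ge1$, condition on all block means and on the earlier rounds. The centered columns of block $i$ are independent of this information. The vector $u=v_i/(\lambda_i\sqrt m)$ is now fixed. By induction and the law of large numbers, $\|u\|_2^2\to1-\rho_i^2$.

Write $u=\|u\|_2\hat u$ with $\hat u$ a unit vector. The components $\langle\tilde g_j,\hat u\rangle$ have the form $\zeta_j-\bar\zeta$, where the $\zeta_j$ are independent standard normals and $\bar\zeta$ is their mean. The components orthogonal to $\hat u$ are independent of these, and hence of the $y_j$. Let $\bar y_i$ be the block average of $y$. Then

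$$\sum_{j\in J_i}y_j\tilde g_j=\hat u\sum_{j\in J_i}y_j(\zeta_j-\bar\zeta)+\Big(\sum_{j\in J_i}(y_j-\bar y_i)^2\Big)^{1/2}\big(\xi_i-\langle\xi_i,\hat u\rangle\hat u\big),$$

for a fresh standard Gaussian vector $\xi_i$.

Here $y_j=\chi_i(\|u\|_2(\zeta_j-\bar\zeta)+\rho_i\omega_j)$. The law of large numbers gives $\bar y_i\to p_i$ and

$$\frac1{|J_i|}\sum_{j\in J_i}y_j(\zeta_j-\bar\zeta)=\|u\|_2\,\mathbb E[\Gamma\chi_i(\Gamma)]+o(1),\qquad\frac1{|J_i|}\sum_{j\in J_i}(y_j-\bar y_i)^2\to\operatorname{Var}\chi_i(\Gamma).$$

By the choices of $\lambda_i$ and $\tau_i$, we obtain $N^{-1/2}\sum_{j\in J_i}y_j\tilde g_j=v_i+\sqrt{h_i}\,\xi_i+o(\sqrt n)$ in Euclidean norm. This proves (15).

The output satisfies the identity

$$-\frac{Gw}{\kappa\sqrt n}=\Delta_0+\sum_i(v_i+\Delta_i)+\frac1{\sqrt N}\sum_i(\bar y_i-p_i)|J_i|\bar g_i.$$

Its last term has norm $o(\sqrt n)$. By (13)–(15) and the law of large numbers, whp $Gw$ is within distance $\eta\kappa\sqrt{nm}\le\eta n$ of the box. The fraction of non-integral coordinates in block $i$ tends to $\mathbb P(\tau_i<\Gamma<\tau_i+\eta)<\eta$.

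**Part (b).** Replacing $z$ by $-z$ negates every $\tilde g_j$ and $\Delta_0$. Since the $f_i$ are odd, induction shows that it negates every $v_i$ and $\Delta_i$ and leaves $y$ unchanged.

**Part (c).** Let $\epsilon=\|z-z'\|_2+\|G_1-G_2\|_{\rm op}$. Implicit constants below do not depend on $n$.

Each of $\Delta_0$ and $\Delta_i+v_i$ equals $N^{-1/2}$ times the matrix applied to a vector with entries in $[-1,1]$. For $\Delta_i+v_i$, that vector is $z_j(y_j-\bar y_i)$ on $J_i$ and zero elsewhere. Thus all $\Delta_i$ and $v_i$ have norm $O(\sqrt n)$, and the two runs differ by $O(\epsilon)$ in $\Delta_0$.

Suppose that they differ by $O(\epsilon)$ in $\Delta_0,\dots,\Delta_{i-1}$. Then $u$ and $\bar g_i$ have norm $O(1)$ and differ by $O(\epsilon/\sqrt n)$ between the runs. The score of coordinate $j$ is $z_j\langle g_j,u\rangle-\langle\bar g_i,u\rangle$. On the coordinates with $z_j=z'_j$, the scores therefore differ by $O(\epsilon)$ in Euclidean norm. There are at most $\epsilon^2$ other coordinates, and $y_j\in[0,1]$ on each. Hence $y|_{J_i}$ and $\Delta_i$ differ by $O(\epsilon)$. By induction, so does $w$. ∎

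## E Proof of Lemma 6

We use the partial coloring theorem [20]. Let $a_1,\dots,a_m\in\mathbb R^s$ and $x^0\in[-1,1]^s$, and suppose that $me^{-\lambda^2/16}\le s/16$. In randomized polynomial time, one can find $x\in[-1,1]^s$ such that $|\langle a_r,x-x^0\rangle|\le\lambda\|a_r\|_2$ for every $r$, and at least half the coordinates of $x$ are within $n^{-3}$ of $\pm1$. Rounding these coordinates causes a negligible error below.

**Two events.** By chi-square tails and a union bound, whp every row $r$ and every nonempty set $A$ satisfy

$$\sum_{j\in A}G_{rj}^2=O\big(|A|\ln(en/|A|)\big).\tag{16}$$

Symmetrization and contraction give $\mathbb E\min_{\|u\|_2=1}\|G^\top u\|_1\ge\sqrt{2/\pi}\,n-2\sqrt{mn}$. This minimum is $\sqrt n$-Lipschitz in $G$, so whp it is at least $n/2$. Comparing support functions yields

$$G[-1,1]^n\supseteq\{v:\|v\|_2\le n/2\}.\tag{17}$$

**Halving.** We claim that any $s$ signed columns can be split into parts of sizes $\lfloor s/2\rfloor$ and $\lceil s/2\rceil$ whose sums differ by $O(\psi(s))$ in $\ell_\infty$.

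Pair the columns, and apply partial coloring repeatedly to the differences within pairs. When $s'$ pairs remain uncolored, use $\lambda=4\sqrt{\ln(16n/s')}$. By (16), this round costs $O(\psi(s'))$. The number $s'$ at least halves in each round, so the total cost is $O(\psi(s))$. An unpaired column also costs $O(\psi(s))$, by (16).

**Part (a).** Consider the columns $x_jg_j$ with $x_j\ne x'_j$. Split them into halves, order each half recursively, and concatenate the two orders.

Let $E(s)$ bound, over all sets of at most $s$ signed columns, the $\ell_\infty$ distance from a prefix sum to the segment joining zero to the total sum. The sum of the first half is within $O(\psi(s))$ of the midpoint of this segment. Hence

$$E(1)=0,\qquad E(s)\le E(\lceil s/2\rceil)+O(\psi(s)),$$

and so $E(s)=O(\psi(s))$. Flipping in this order keeps the image under $G$ within $2E(s)$ of the segment from $Gx$ to $Gx'$.

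**Part (b).** Write $Gw=u+v$, where $\|u\|_\infty\le\kappa\sqrt n$ and $\|v\|_2\le\eta n$. By (17), linear programming finds $w'\in[-1,1]^n$ with $Gw'=-(1-2\eta)v/(2\eta)$. Then $\tilde w=(1-2\eta)w+2\eta w'$ satisfies $G\tilde w=(1-2\eta)u$.

Let $z$ be a sign vector nearest to $w$, and write $\tilde w_j=z_j(1-2y_j)$. Then $y\in[0,1]^n$ and $\|y\|_1\le s:=\frac52\eta n$. Truncate $y$ to $\lceil2\log_2n\rceil$ binary digits. By (16), this changes $G\tilde w$ by $o(1)$ in $\ell_\infty$.

Now remove the digits, starting with the least significant. At digit $2^{-i}$, at most $\min(n,2^is)$ coordinates are odd multiples of $2^{-i}$. Split their signed columns into halves. Add $2^{-i}$ on the smaller half and subtract it on the other. This keeps $y$ in $[0,1]^n$ and does not increase $\|y\|_1$. It changes the image under $G$ in $\ell_\infty$ by

$$O\big(2^{-i}\psi(\min(n,2^is))\big)=O\big(2^{-i/2}\psi(s)\big).$$

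These errors sum to $O(\psi(\eta n))$. The resulting sign vector $x$ satisfies $\|x-w\|_1\le2s+\eta n=6\eta n$. ∎

## F Proofs of Theorems 1 and 2

*Proof of Theorem 1(a).* Let $\kappa'=(1-\varepsilon/4)\kappa$, so that $\alpha\le(1-\varepsilon/2)\alpha_\star(\kappa')$. Append independent Gaussian rows until equality holds. This only shrinks the solution set. Lemma 5 now applies at margin $\kappa'$ with $\beta=\beta_\star/\sqrt{1-\varepsilon/2}$. Whp $\|G\|_{\rm op}\le3\sqrt n$.

Choose a constant $\eta\le\kappa^3/7$ such that $2c_0\psi(7\eta n)\le(\kappa-\kappa')\sqrt n$. Take deterministic sign vectors $\mathbf 1=z^0,\dots,z^Q=-\mathbf 1$ with consecutive Hamming distances at most $\lceil n/Q\rceil$. Compute $w^t=w(G,z^t)$ with a common seed.

For a large constant $Q$, Lemma 5 shows that whp all $w^t$ are $\eta$-approximate solutions at margin $\kappa'$, and

$$\|w^{t+1}-w^t\|_1\le\eta n,\qquad w^Q=-w^0.$$

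Round $w^t$ to $x^t$ by Lemma 6(b), choosing $x^Q=-x^0$. Then $d_H(x^t,x^{t+1})\le7\eta n$. Join consecutive points by Lemma 6(a). Along the whole path,

$$\|Gx\|_\infty\le\kappa'\sqrt n+2c_0\psi(7\eta n)\le\kappa\sqrt n.$$

Every step takes polynomial time. ∎

*Proof of Theorem 1(b).* Deleting rows can only enlarge clusters. We may thus assume (3) with $\beta=\beta_\star/\sqrt{1+\varepsilon}$. Take $\delta$ and a large $M$ from Lemma 4.

Suppose that a cluster has diameter at least $MN$. It then contains a path from some $z$ to a point at distance at least $MN$ from $z$. The sets on which the points of this path differ from $z$ form a $(\delta,M)$-walk.

Label row $r$ by the multiple of $\delta$ nearest to $(Gz)_r/(\kappa\sqrt n)\in[-1,1]$, and let $c$ return this value. For large $M$ there are at most $M^3$ labels. By (2), every set of the walk violates (4). This contradicts Lemma 4. ∎

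*Proof of Theorem 2.*

**Below the threshold.** Output the point $x^0$ from the proof of Theorem 1(a), and treat the appended rows as part of the seed. Whp $\|G-G_\theta\|_{\rm op}\le6\theta\sqrt n$. For small $\theta$, Lemma 5(c) puts the two approximate solutions within $\eta n$ in $\ell_1$. Their roundings are within Hamming distance $7\eta n\le\kappa^3n$.

**Above the threshold.** Suppose that a stable algorithm succeeds whp. In the analysis, keep only enough rows for (3) to hold with $\beta=\beta_\star/\sqrt{1+\varepsilon}$. Take $\delta$ from Lemma 4, then $M$ large, and then $\kappa$ small.

Choose a sufficiently fine fixed grid $0=\theta_0<\dots<\theta_Q$ with $\tan\theta_Q=M^2\kappa$. Let $x^t=\mathcal A(G_{\theta_t})$ and $z=x^0$. Let $C_t$ be the set on which $x^t$ differs from $z$. Whp every $x^t$ solves its instance, and $\mu(C_{t+1}\setminus C_t)\le4\kappa\le\delta$.

Put $X=Gz/(\kappa\sqrt n)$ and $U=G'z/\sqrt n$. The vector $U$ is standard Gaussian, since $z$ is independent of $G'$. Define $V'_z$ as $V_z$, with $G'$ in place of $G$. The constraints on $x^t$ read

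$$\Big\|X+\frac{\tan\theta_t}{\kappa}U-V_z(C_t)-\tan\theta_t\,V'_z(C_t)\Big\|_\infty\le\frac1{\cos\theta_t}.\tag{18}$$

Use Gaussian concentration, the count (10), and $\beta\le\pi/2$. Whp every signed set $C$ of mass at most $M$ satisfies $\|V_z(C)\|_2,\|V'_z(C)\|_2\le3M\sqrt m$. If $\mu(C_Q)<M$, then (18) would give $M^2\|U\|_2\le(3M+4)\sqrt m$, which whp is false. Hence $(C_t)$ is a $(\delta,M)$-walk.

Label row $r$ by a pair $(\hat X_r,\hat U_r)$. Here $\hat X_r$ is $X_r$ rounded to a multiple of $\delta/4$. The value $\hat U_r$ is $U_r$ truncated to $[-\sqrt M,\sqrt M]$ and rounded to a multiple of $\delta/(4M^2)$. There are $O(M^{5/2}/\delta^2)\le M^3$ labels.

For any $t$ with $\mu(C_t)<M$, take $c(\hat X_r,\hat U_r)=\hat X_r+\kappa^{-1}\tan\theta_t\,\hat U_r$. By (18), the left side of (4) is whp at most

$$\frac\delta2+M^2\,\mathbb E(|\Gamma|-\sqrt M)_++3M^3\kappa+\Big(\frac1{\cos\theta_Q}-1\Big)+o(1).$$

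This is less than $\delta$ when $M$ is large and $\kappa$ is then small, contradicting Lemma 4. ∎
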